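# Sampling Width and Approximation Schemes for Heterogeneous Max-Cut Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Approximation schemes for Max-Cut are known for dense graphs, by sampling, and for graphs with simple separators, by dynamic programming. We introduce a parameter of weighted graphs, the *sampling width*, that is small in both situations. It is defined over the cuts of a branch decomposition. Each vertex is charged the largest probability with which a vertex across the cut picks it as a random neighbor. Given a decomposition of width $w$ of an $n$-vertex graph with arbitrary nonnegative weights, a randomized algorithm finds a $(1-\epsilon)$-approximate maximum cut in time $2^{c(\epsilon)(w+\log n)}$, where $c(\epsilon)=2^{O(1/\epsilon)}$. The same holds for Boolean Max-2-CSP. Under the randomized Gap Exponential Time Hypothesis, the linear dependence on $w$ is optimal, and $w=O(\log n)$ is exactly the range of widths that guarantees a polynomial time approximation scheme. If no decomposition is given, $w$ is replaced by $w\sqrt{\log n}$. Two techniques are used. The first is a sampled $CUR$ decomposition of all the cuts of a hierarchy at once. The second is a dynamic program that forgets most of its state at random, using very few random bits.

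**Keywords:** Max-Cut; subdense graphs; nonuniform sampling; CUR matrix decomposition; width parameters

## 1. INTRODUCTION

### 1.1. Background

Max-Cut has no polynomial time approximation scheme (PTAS) unless $P=NP$, but it has one on dense graphs [2, 10, 16]. Drineas, Kannan, and Mahoney [13] asked what sampling can do for heterogeneous instances, whose degrees and weights vary widely. Using nonuniform probabilities and a $CUR$ decomposition of the adjacency matrix $A$, they obtained additive error $\epsilon n\|A\|_F$. They observed that this gives no PTAS for any class of subdense graphs, and they proposed finding such classes as a goal for their methods.

Sampling from the whole graph has a natural limit. With average degree $\bar d$, a sample of $O(n/(\epsilon^2\bar d))$ vertices suffices [6], and there is a PTAS when $\bar d=\Omega(n/\log n)$ [11]. Density alone cannot give much more [15].

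A second line of work uses separators. Baker's method [4] reduces planar instances to instances of bounded treewidth. Lampis [17] approximated Max-Cut on graphs of clique-width $k$ in time $(\log n/\epsilon)^{O(k)}n^{O(1)}$. DeHaan and Lee [9] recently obtained time $n^{O(r/\epsilon^2)}$ for Boolean Max-2-CSP on graphs of rank-width $r$, and deduced a PTAS on interval graphs; see also [1]. These are the results closest to ours. Romero, Wrochna, and Živný [22] connected the two lines through *pliability*, a property of graph classes under which the optimum value can be approximated.

We show that the two lines are governed by one numerical parameter, which is defined for every weighted graph. We also determine how the running time depends on it.

### 1.2. Summary of Main Result

Let $W$ be a symmetric nonnegative matrix with zero diagonal, indexed by a set $V$ of $n$ vertices. Put $d_u=\sum_vW_{uv}$ and $P_{uv}=W_{uv}/d_u$. For disjoint $X,Y\subseteq V$ define

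$$\sigma(X,Y)=\sum_{v\in Y}\max_{u\in X}P_{uv}.\tag{1}$$

Suppose that each $v\in Y$ is sampled with probability proportional to its summand. Then one sample, of size proportional to $\sigma(X,Y)$, lets every $u\in X$ estimate a weighted sum over its neighbors in $Y$. Such a quantity is called a total sensitivity in [18].

A *branch decomposition* is a tree of maximum degree three whose leaves are the elements of $V$. Each tree edge splits $V$ into two *sides* $S$ and $\bar S$. The *width* of the decomposition is the maximum over its edges of

$$f(S)=\sigma(S,\bar S)+\sigma(\bar S,S).$$

The *sampling width* $\mathrm{sw}(W)$ is the least width of a branch decomposition.

Our main result, Theorem 3, is that given a decomposition of width $w$, a randomized algorithm finds a $(1-\epsilon)$-approximate maximum cut in time

$$2^{c(\epsilon)(w+\log n)},\qquad c(\epsilon)=2^{O(1/\epsilon)}.\tag{2}$$

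More generally, it maximizes any quadratic function of $\pm1$ variables, with additive error $\epsilon\sum_{u,v}W_{uv}$, provided that $W$ bounds the absolute values of the quadratic coefficients. Without a decomposition, (2) holds with $w=\mathrm{sw}(W)\sqrt{\log n}$. By Theorem 4, the dependence on $w$ in (2) is optimal under the randomized Gap Exponential Time Hypothesis (Gap-ETH).

It matters that $w$ and $\log n$ are added in (2), because many natural classes have logarithmic width. Here the *cut matrices* of a decomposition are the blocks $W[S,\bar S]$. We obtain a randomized PTAS in each of the following cases.

- A decomposition is given whose cut matrices have real rank $O(\log n)$. The weights are arbitrary.
- The graph is a subgraph of a given host graph and has an $\Omega(1/\log n)$ fraction of its weight, and the host has a given decomposition with cut matrices of bounded real rank. The theorem of [11] is the case of a complete host.
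- The graph is unweighted, and a decomposition of bounded mim-width is given.
- The weights are an arbitrary nonincreasing function of distance in a given graph of bounded treewidth.

We also replace the bound $\epsilon n\|A\|_F$ of [13] by a bound relative to any host of small width (Corollary 1). Our dependence on $\epsilon$ is worse than that of [6, 9, 17]. Unlike the algorithm of [13], ours returns a cut but does not run in constant space.

### 1.3. Summary of Intermediate Results

The first intermediate result, Theorem 1, approximates a quadratic function uniformly on the cube by a sum of products of two linear forms. Only $O_\epsilon(w+\log n)$ products are attached to each node of a balanced tree. The forms are rows and columns of the input, as in a $CUR$ decomposition. The error at a single node need not be small relative to that node, but the total error is small. The sampling step is analyzed by symmetrization and contraction, tools applied to Max-Cut in [6, 23].

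The second intermediate result, Theorem 2, optimizes such a sum. As in [2, 13, 16], we guess the values of the linear forms. Remembering all the guesses made above a node would multiply the exponent by $\log n$. We therefore discard guesses at random as they age. Randomized approximation of the states of a dynamic program appears in [17], and our doubling schedule resembles that of [7]. The additional point here is that many guesses share each random choice, so that recording *which* guesses survive is cheap.

### 1.4. Outline of the Paper

Section 2 reviews probabilistic tools and prepares the decompositions. Section 3 proves the two intermediate results. Section 4 presents the algorithm, the main theorem, its consequences, and the lower bound. Section 5 is a brief conclusion.

## 2. REVIEW OF RELEVANT BACKGROUND

### 2.1. Notation and Probabilistic Tools

We write $\|W\|_1=\sum_{u,v}|W_{uv}|$, $\|\cdot\|_2$ for the spectral norm, and $\lg$ for $\log_2$. We assume $n\ge2$ and $d_u>0$ for all $u$, since isolated vertices can be treated separately. Running times count arithmetic operations on rationals of polynomial length.

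Let $A$ be symmetric with $|A_{uv}|\le W_{uv}$, and let $b\in\mathbb R^V$. We wish to maximize

$$F(x)=\sum_{u<v}A_{uv}x_ux_v+\sum_ub_ux_u,\qquad x\in\{-1,1\}^V.\tag{3}$$

For $A=-W/2$ and $b=0$, the cut defined by $x$ has weight $\|W\|_1/4+F(x)$, and the maximum cut has weight at least $\|W\|_1/4$. Thus additive error $\epsilon\|W\|_1$ is relative error at most $4\epsilon$. Boolean Max-2-CSP has the form (3) up to a constant, and a random assignment satisfies each satisfiable constraint with probability at least $1/4$. So additive error gives relative error there as well.

We use three standard inequalities. If $Z$ is a sum of independent $[0,1]$-valued random variables, the Chernoff bound gives

$$\Pr[Z\ge L]\le2^{-L}\quad\text{for }L\ge6\,\mathbf E Z.\tag{4}$$

Let $h_j$ be real functions on a finite set, let $\omega_j$ be independent random variables of mean one, and let $r_j$ be independent uniform signs. Symmetrization [19, Lemma 6.3] gives

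$$\mathbf E\max_x\Big|\sum_j(\omega_j-1)h_j(x)\Big|\le2\,\mathbf E\max_x\Big|\sum_jr_j\omega_jh_j(x)\Big|.\tag{5}$$

If $\gamma(0)=0$ and $\gamma$ is 1-Lipschitz on an interval containing $0$ and the values of the $h_j$, then for real $c_j$ the contraction principle [19, Theorem 4.12] gives

$$\mathbf E\max_x\Big|\sum_jr_jc_j\gamma(h_j(x))\Big|\le2\,\mathbf E\max_x\Big|\sum_jr_jc_jh_j(x)\Big|.\tag{6}$$

### 2.2. Balancing and Finding Decompositions

A *hierarchy* is a rooted binary tree whose nodes are subsets of $V$. The root is $V$, each internal node is the disjoint union of its two children, and the leaves are singletons. The following balancing argument is standard; compare [8].

**Lemma 1.** *From a branch decomposition of width $w$ one can compute in polynomial time a hierarchy of depth $O(\log n)$ in which every node $S$ satisfies $\sigma(S,\bar S)\le4w$.*

*Proof.* Split the tree recursively into subtrees by deleting edges. Call the tree edges leaving a subtree its boundary. If a subtree has at most three boundary edges, delete an edge that leaves at most $3/4$ of its nodes on each side. If it has four, delete an edge that leaves two boundary edges on each side. Both choices are possible because degrees are at most three. No subtree ever has more than four boundary edges, and sizes shrink by a factor $3/4$ every two rounds.

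The set $S$ of elements of $V$ in a subtree is an intersection of at most four sides $S_i$. Hence $\sigma(S,\bar S)\le\sum_i\sigma(S_i,\bar S_i)\le4w$. Finally, discard empty sets and suppress nodes with one child. ∎

**Lemma 2.** *In polynomial time one can compute, with high probability, a branch decomposition of width $O(\mathrm{sw}(W)\sqrt{\log n})$.*

*Proof.* For $u\in V$ let $C_u\subseteq V\times\{1,\dots,n\}$ consist of all pairs $(u,i)$ and all pairs $(v,i)$ with $P_{uv}>(i-1)/n$. Then $|C_u|\le3n$. Let $\Gamma$ be the graph formed by making each $C_u$ a clique. Let $\partial S$ be the set of pairs that lie both in some $C_u$ with $u\in S$ and in some $C_u$ with $u\notin S$. A pair $(v,i)$ is in $\partial S$ exactly when $P_{uv}>(i-1)/n$ for some $u$ on the side opposite to $v$. Therefore

$$nf(S)\le|\partial S|\le nf(S)+n.$$

Take a branch decomposition of width $w=\mathrm{sw}(W)$, and note that $w\ge1$. Put the bag $C_u$ at leaf $u$. At every other node put the union of the sets $\partial S$ of its incident edges. This is a tree decomposition of $\Gamma$ with bags of size at most $3n(w+1)$.

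Feige, Hajiaghayi, and Lee [14] compute in polynomial time a tree decomposition of width $O(k\sqrt{\log k})$ for a graph of treewidth $k$. Applied to $\Gamma$, their algorithm gives bags of size $O(nw\sqrt{\log n})$. Each clique $C_u$ lies in some bag, and we hang a leaf $u$ there. Reduce degrees to three by duplicating bags, and keep the smallest subtree containing the new leaves. For each side $S$ of the resulting branch decomposition, $\partial S$ lies in a bag. Hence $f(S)=O(w\sqrt{\log n})$. ∎

## 3. SAMPLING SUBPROBLEMS ALONG A HIERARCHY

Fix a hierarchy. A *term* $j$ is attached to an internal node, with children $X_j$ and $Y_j$. It consists of a real weight $\lambda_j$, a linear form $\phi_j$ in the variables of $X_j$, and a linear form $\psi_j$ in the variables of $Y_j$. Both forms are bounded by $1$ in absolute value on the cube. A *system* of terms defines the function

$$G(x)=\sum_j\lambda_j\phi_j(x)\psi_j(x)+\sum_ub_ux_u.$$

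Let $g_j(u)$ be the coefficient of $x_u$ in $\lambda_j(\phi_j+\psi_j)$, divided by $d_u$. Put

$$\|g_j\|_S=\max_{u\in S}|g_j(u)|,\qquad\rho_u=\sum_j|g_j(u)|.$$

A term is *above* $S$ if it is attached to a proper ancestor of $S$. The system has *load* at most $R$ if, for every node $S$, at most $R$ terms are attached to $S$ and

$$\sum_{j\text{ above }S}\|g_j\|_S\le R.$$

### 3.1. A Hierarchical CUR Decomposition

**Theorem 1.** *Suppose that $\sigma(S,\bar S)\le w$ for every node $S$. Let $m\ge3$ be odd, let $K=3^m$, and let $s\ge1$. In time polynomial in $n$ and $m$ one can draw a random system of terms such that*

$$\mathbf E\max_x|F(x)-G(x)|\le\Big(\frac1{2m}+8\sqrt{K/s}\Big)\|W\|_1,\tag{7}$$

$$\mathbf E\sum_j|\lambda_j|\le K\|W\|_1/2,\qquad\mathbf E\rho_u\le K\ \text{ for all }u.\tag{8}$$

*With probability at least $15/16$ its load is at most $13sKw+\lg(64n)$.*

*Proof.* We first construct a large deterministic system and then sample from it.

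Consider a node with children $X$ and $Y$, and put $B=A[X,Y]$. Let $e_u=\sum_{v\in Y}W_{uv}$ for $u\in X$, and $e_v=\sum_{u\in X}W_{uv}$ for $v\in Y$. Omit the rows and columns for which these numbers vanish. Let $E_X$ and $E_Y$ be the corresponding diagonal matrices, and let $w_{XY}=\sum_{u\in X}e_u$. By the Cauchy–Schwarz inequality, $N=E_X^{-1/2}BE_Y^{-1/2}$ satisfies $\|N\|_2\le1$.

The Chebyshev polynomial $T_m$ is odd, is bounded by $1$ on $[-1,1]$, and has linear coefficient $\pm m$. Its recurrence shows that the absolute values of its coefficients sum to at most $3^m$. Dividing by the linear coefficient, we obtain $c_1,\dots,c_{(m-1)/2}$ with $\sum_i|c_i|\le K$ and

$$\Big|z-\sum_{i\ge1}c_iz^{2i+1}\Big|\le1/m\quad\text{on }[-1,1].$$

By the singular value decomposition, $\|N-\sum_ic_iN(N^TN)^i\|_2\le1/m$. Define

$$U=\sum_{i\ge1}c_iB^T\big(E_X^{-1}BE_Y^{-1}B^T\big)^{i-1}.$$

Then $E_X^{1/2}\big(\sum_ic_iN(N^TN)^i\big)E_Y^{1/2}=BE_Y^{-1}UE_X^{-1}B$. For sign vectors $x$ it follows that

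$$\big|x_X^TBx_Y-x_X^TBE_Y^{-1}UE_X^{-1}Bx_Y\big|\le w_{XY}/m.\tag{9}$$

The absolute row and column sums of $B$ are at most the corresponding numbers $e$. Applying this to one factor at a time gives

$$\sum_u|U_{vu}|\le Ke_v,\qquad\sum_v|U_{vu}|\le Ke_u.\tag{10}$$

For each pair $(v,u)\in Y\times X$, attach to the node a term with

$$\lambda=U_{vu},\qquad\phi(x)=\frac1{e_v}\sum_{u'\in X}A_{u'v}x_{u'},\qquad\psi(x)=\frac1{e_u}\sum_{v'\in Y}A_{uv'}x_{v'}.$$

Every edge joins the two children of exactly one node, so the numbers $w_{XY}$ sum to $\|W\|_1/2$. By (9), this system approximates $F$ within $\|W\|_1/(2m)$. By (10), it has $\sum_j|\lambda_j|\le K\|W\|_1/2$.

The term of $(v,u)$ satisfies $|g_j(u')|\le|U_{vu}|P_{u'v}/e_v$ for $u'\in X$. Hence for $S\subseteq X$ the terms of this node satisfy $\sum_j\|g_j\|_S\le K\sigma(S,Y)$. The symmetric bound holds for $S\subseteq Y$. The siblings of $S$ and of its ancestors partition $\bar S$. Therefore, for every node $S$,

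$$\sum_{j\text{ above }S}\|g_j\|_S\le K\sigma(S,\bar S)\le Kw,\qquad\sum_{j\text{ attached to }S}\|g_j\|_V\le2Kw.\tag{11}$$

Taking $S=\{u\}$ gives $\rho_u\le K$.

Now discard the terms with $g_j=0$, which vanish identically. Keep each other term independently with probability $p_j=\min\{1,s\|g_j\|_V\}$. Multiply its weight by $\omega_j$, which is $1/p_j$ if the term is kept and $0$ otherwise. In the rest of this proof $\lambda_j$ and $g_j$ denote the values before sampling. Since $\mathbf E\omega_j=1$, the bounds (8) hold.

Only terms with $p_j<1$ contribute to the sampling error, and we restrict the next two displays to them. We have $\phi\psi=\gamma(\phi+\psi)-\gamma(\phi-\psi)$ with $\gamma(z)=z^2/4$, which is 1-Lipschitz on $[-2,2]$. By (5) and (6),

$$\mathbf E\max_x\Big|\sum_j(\omega_j-1)\lambda_j\phi_j\psi_j\Big|\le4\sum_\pm\mathbf E\max_x\Big|\sum_jr_j\omega_j\lambda_j(\phi_j\pm\psi_j)\Big|.$$

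The maximum of a linear form on the cube is the sum of the absolute values of its coefficients. Since $p_j\ge s|g_j(u)|$, each of the two expectations on the right is at most

$$\sum_ud_u\Big(\sum_jg_j(u)^2/p_j\Big)^{1/2}\le\sqrt{K/s}\,\|W\|_1.$$

This proves (7).

It remains to bound the load. By (11), the expected number of terms kept at a node is at most $2sKw$. In the sum $\sum_{j\text{ above }S}\omega_j\|g_j\|_S$, the terms with $p_j=1$ contribute at most $Kw$. The others are independent, lie in $[0,1]$, and have total mean at most $Kw$. By (4), each of the at most $3n$ conditions on the load fails with probability at most $1/(64n)$. ∎

### 3.2. Optimizing a System of Small Load

**Theorem 2.** *Let a system of load at most $R$ be given on a hierarchy of depth $D$, and let $s\ge1$ be an integer. There is a randomized algorithm whose output $x$ satisfies*

$$\mathbf E\big[\max G-G(x)\big]\le\frac2s\sum_j|\lambda_j|+\frac2{\sqrt s}\sum_ud_u(3\rho_u+1).\tag{12}$$

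*With probability at least $15/16$ it runs in time $(2s+1)^{O(s(R+D))}$.*

The intuition is as follows. At each node a maximizing player announces a value $y_j$ for each $\phi_j$, and a minimizing player answers with a value $z_j$ for $\psi_j$. The product is replaced by

$$z_j\phi_j+y_j\psi_j-y_jz_j=\phi_j\psi_j-(\phi_j-y_j)(\psi_j-z_j).\tag{13}$$

This separates the two children, and it is accurate if *either* player tells the truth. However, up to $RD$ announcements affect a given subtree.

Each vertex needs only a sample of these announcements. If the sample were fixed beforehand, the players could lie on exactly the sampled terms. If it were drawn afterwards, term by term, then naming the survivors would cost more than a constant number of bits each. We instead fix beforehand which dice decide the fate of each term, and we roll a few dice per level afterwards.

*Proof of Theorem 2.* We describe the algorithm and then prove two lemmas.

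**Dice and tests.** On entering a node other than the root, we roll $s$ fair four-sided dice. A term $j$ attached at depth $h$ is given, once and for all, tests numbered $k=0,1,\dots,\lfloor\lg D\rfloor$. Test $k$ names a depth in $[h+2^k,h+2^{k+1})$, one of the $s$ dice at that depth, and a face. All these choices are uniform and independent.

On the path from the root to $S$, a test is *performed* if its depth is at most that of $S$. It *passes* if the named die on this path shows the named face.

Suppose $g_j(u)\ne0$. Let $\kappa_j(u)$ be the largest integer $\kappa\ge1$ with $4^\kappa s|g_j(u)|\le1$, or $0$ if there is none. The tests $k<\kappa_j(u)$ are *relevant to $u$*. Let $M_j(u)$ be the product of $4\cdot\mathbf 1[\text{pass}]$ over the relevant tests performed on the path to the leaf $u$.

Let $\theta$ denote the dice on the path to $S$, including those of $S$. A term $j$ above $S$ is *remembered* at $(S,\theta)$ if there is a $u\in S$ with $g_j(u)\ne0$ for which all relevant tests performed so far pass. A term remembered at a child is either remembered at the parent or attached to the parent.

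**The recursion.** Let $\mathcal Z$ be the set of multiples of $1/s$ in $[-1,1]$. A *state* at $S$ consists of $\theta$ and a coefficient $\xi_j\in\mathcal Z$ for each remembered term. At a leaf define

$$\mathrm{Val}(u;\theta,\xi)=\Big|b_u+d_u\sum_jg_j(u)M_j(u)\xi_j\Big|.$$

Only remembered terms contribute to this sum. At a node $S$ with children $X$ and $Y$ define

$$\mathrm{Val}(S;\theta,\xi)=\max_y\min_z\Big\{\mathbf E_{\theta'}\mathrm{Val}(X;\theta\theta',(\xi,z))+\mathbf E_{\theta''}\mathrm{Val}(Y;\theta\theta'',(\xi,y))-\sum_j\lambda_jy_jz_j\Big\}.\tag{14}$$

Here $j$ ranges over the terms attached to $S$, and $y_j,z_j\in\mathcal Z$. The dice of the children are $\theta'$ and $\theta''$. Coefficients that a child does not remember are dropped. Let $\mathrm{Val}^*$ be the value at the root.

**The output.** After tabulating (14), traverse the hierarchy from the root. At an internal node do the following, in order.

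1. Choose a maximizing $y$.
2. Roll the dice of $Y$ and recursively compute $x_Y$.
3. Let $z_j$ be $\psi_j(x_Y)$ rounded to the nearest point of $\mathcal Z$.
4. Roll the dice of $X$ and recursively compute $x_X$.

At a leaf, let $x_u$ be the sign of the expression inside the absolute value, with ties broken arbitrarily.

**Lemma 3.** *With probability at least $15/16$ over the tests, fewer than $L=42sR+2sD+\lg(32n)$ terms are remembered at every pair $(S,\theta)$.*

*Proof.* Fix $(S,\theta)$. Different terms are remembered independently. Consider a term attached $a\ge1$ levels above $S$ with $\|g_j\|_S>0$. Its first $\lfloor\lg(a+1)\rfloor$ tests have been performed. The smallest value $\kappa$ of $\kappa_j(u)$ on $S$ satisfies $4^{-\kappa}\le4s\|g_j\|_S$. Each performed test passes with probability $1/4$, independently of the others. So the term is remembered with probability at most

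$$\frac4{(a+1)^2}+4s\|g_j\|_S.$$

The expected number of remembered terms is therefore at most $3R+4sR\le7sR$. Apply (4) and a union bound over the at most $2n4^{sD}$ pairs $(S,\theta)$. ∎

When the conclusion of Lemma 3 holds, there are at most $2n4^{sD}(2s+1)^L$ states. Each requires examining at most $(2s+1)^{2R}$ pairs $(y,z)$ and $4^s$ rolls for each child. Since $D\ge\lg n$, the time bound follows.

For the error bound, call a *play* any procedure that rolls the dice and chooses all the $y_j$, $z_j$, and $x_u$, subject to one rule. The dice of each node are rolled afresh, after all the dice above it and after all the coefficients passed to it have been chosen. The choices may depend on the tests. Write $\xi_j(u)=z_j$ for $u\in X_j$ and $\xi_j(u)=y_j$ for $u\in Y_j$, and put

$$\Delta_u=\sum_jg_j(u)\xi_j(u)\big(M_j(u)-1\big).$$

Here and below, terms with $g_j(u)=0$ are omitted.

**Lemma 4.** *In every play, $\mathbf E|\Delta_u|\le(3\rho_u+1)/\sqrt s$, where the expectation is over the tests and the dice.*

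*Proof.* Let $c$ range over the dice on the path to $u$. For a given term $j$, the depth of $c$ determines the only test $k=k(j,c)$, if any, that could name $c$. If this test is relevant to $u$ and does name $c$, let $I_{jc}$ be the product of $4\cdot\mathbf 1[\text{pass}]$ over tests $0,\dots,k-1$. Otherwise let $I_{jc}=0$. Telescoping gives

$$\Delta_u=\sum_c\ \sum_jg_j(u)\xi_j(u)I_{jc}\big(4\cdot\mathbf 1[\text{test }k(j,c)\text{ of }j\text{ passes}]-1\big).$$

Fix the tests. In each summand with $I_{jc}\neq0$, everything except the last factor is determined before $c$ is rolled. The last factor has mean $0$ and second moment $3$. Thus the inner sums are martingale differences. Since $|\xi_j(u)|\le1$, Minkowski's inequality gives

$$\mathbf E\Delta_u^2\le3\sum_c\mathbf E\Big(\sum_j|g_j(u)|I_{jc}\Big)^2.\tag{15}$$

The right side does not involve the choices made in the play.

Now fix the dice and average over the tests. The $I_{jc}$ are independent for different $j$. Let $q_{jc}=1/(s2^k)$ if $k=k(j,c)$ exists and is relevant to $u$, and let $q_{jc}=0$ otherwise. Then $\mathbf EI_{jc}=q_{jc}$ and $\mathbf EI_{jc}^2=4^kq_{jc}$. Test $k$ can name at most $s2^k$ dice, so

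$$\sum_cq_{jc}^2\le\frac2s,\qquad\sum_c\mathbf EI_{jc}^2\le\sum_{k<\kappa_j(u)}4^k\le\frac1{3s|g_j(u)|}.$$

By independence and the Cauchy–Schwarz inequality,

$$\mathbf E\Big(\sum_j|g_j(u)|I_{jc}\Big)^2\le\rho_u\sum_j|g_j(u)|q_{jc}^2+\sum_jg_j(u)^2\,\mathbf EI_{jc}^2.$$

Substituting in (15) gives $\mathbf E\Delta_u^2\le(6\rho_u^2+\rho_u)/s\le(3\rho_u+1)^2/s$. ∎

Define the payoff of a play by

$$\Pi=\sum_ux_u\Big(b_u+d_u\sum_jg_j(u)M_j(u)\xi_j(u)\Big)-\sum_j\lambda_jy_jz_j.$$

By (13),

$$\Pi=G(x)-\sum_j\lambda_j(\phi_j(x)-y_j)(\psi_j(x)-z_j)+\sum_ud_ux_u\Delta_u.$$

Suppose that every $y_j$ is the rounded value of $\phi_j(x)$, or that every $z_j$ is the rounded value of $\psi_j(x)$. Then Lemma 4 gives

$$\mathbf E|\Pi-G(x)|\le\eta,\qquad\text{where }\ \eta=\frac1s\sum_j|\lambda_j|+\frac1{\sqrt s}\sum_ud_u(3\rho_u+1).\tag{16}$$

We apply (16) to two plays. In the first, $x$ is a fixed maximizer of $G$, each $y_j$ is the rounded value of $\phi_j(x)$, and $z$ attains the inner minimum in (14) for this $y$. By induction from the leaves, the expected payoff of a subtree, given its state, is at most its value. Hence $\mathbf E\,\mathrm{Val}^*\ge\max G-\eta$.

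The second play is the traversal that produces the output. Here the expected payoff of a subtree, given its state, is at least its value. At a leaf there is equality. At an internal node, induction bounds the expected payoff of $Y$ below by the second summand of (14). Conditionally on $z$, it bounds that of $X$ below by the first summand. Whatever $z$ turns out to be, the expression in braces is at least its minimum over $z$, and $y$ maximizes this minimum. Hence $\mathbf EG(x)\ge\mathbf E\,\mathrm{Val}^*-\eta$.

Together the two bounds give (12). ∎

## 4. AN APPROXIMATION ALGORITHM FOR MAX-CUT

### 4.1. The Algorithm

The algorithm in Fig. 1 combines the two intermediate results.

> **HierarchicalMaxCut Algorithm**
>
> **Input:** $A,b,W$ as in (3), a branch decomposition of $W$ of width $w$, and $\epsilon\in(0,1)$.
>
> **Output:** $x\in\{-1,1\}^V$.
>
> - Let $m$ be the least odd integer with $m\ge16/\epsilon$. Put $K=3^m$ and $s=\lceil400K/\epsilon\rceil^2$.
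> - Compute the hierarchy of Lemma 1.
> - Draw the system of Theorem 1. Stop with failure if its load exceeds $R=52sKw+\lg(64n)$.
> - Draw the tests of Section 3.2. Stop with failure if the conclusion of Lemma 3 does not hold.
> - Tabulate (14), and return the vector produced by the traversal.

**Fig. 1.** The HierarchicalMaxCut algorithm.

### 4.2. Analysis of the Implementation and Running Time

The hierarchy has depth $D=O(\log n)$, and the system is drawn in polynomial time. The conclusion of Lemma 3 can be checked by enumerating the pairs $(S,\theta)$. By Theorem 2, the logarithm of the total running time is

$$O\big(s\log s\,(R+D)\big)=O\big(s^2K\log s\,(w+\log n)\big).$$

Since $K$ and $s$ are $2^{O(1/\epsilon)}$, this gives (2).

### 4.3. The Main Theorem

**Theorem 3.** *Let $F$ be as in (3), with $|A_{uv}|\le W_{uv}$. Given $W$, a branch decomposition of $W$ of width $w$, and $\epsilon\in(0,1)$, the HierarchicalMaxCut algorithm runs in time $2^{c(\epsilon)(w+\log n)}$, where $c(\epsilon)=2^{O(1/\epsilon)}$. With probability at least $3/4$ it returns $x$ with*

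$$F(x)\ge\max F-\epsilon\|W\|_1.$$

*If no decomposition is given, the same guarantee can be achieved in time $2^{c(\epsilon)(\mathrm{sw}(W)\sqrt{\log n}+\log n)}$.*

The success probability can be increased by repeating the algorithm and keeping the best output.

### 4.4. Proof of Theorem 3

Consider first the algorithm with its two stopping rules removed. We have

$$\max F-F(x)\le2\max|F-G|+\big(\max G-G(x)\big).$$

By (7), (8), and (12), the expectation of the right side is at most

$$\Big(\frac1m+16\sqrt{\frac Ks}+\frac Ks+\frac{2(3K+1)}{\sqrt s}\Big)\|W\|_1\le\Big(\frac1m+\frac{25K}{\sqrt s}\Big)\|W\|_1\le\frac\epsilon8\|W\|_1.$$

The quantity $\max F-F(x)$ is nonnegative. By Markov's inequality it exceeds $\epsilon\|W\|_1$ with probability at most $1/8$. Each stopping rule applies with probability at most $1/16$, by Theorem 1 (with $4w$ in place of $w$) and Lemma 3. This proves the first statement. The second follows from Lemma 2 and repetition. ∎

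### 4.5. Consequences

We first allow the instance to be much sparser than the graph whose width we know.

**Corollary 1.** *Let $H$ be a weighted graph with a given decomposition of width $w$. Let $A\ne0$ be symmetric and vanish wherever $H$ does, and put*

$$\chi=\frac{\|H\|_1}{\|A\|_1^2}\sum_{H_{uv}>0}\frac{A_{uv}^2}{H_{uv}}.$$

*Then, with probability at least $3/4$, the function (3) can be maximized with additive error $3\epsilon\|A\|_1$ in time $2^{c(\epsilon)(\chi w+\log n)}$, where $c(\epsilon)=2^{O(1/\epsilon)}$.*

*Proof.* By the Cauchy–Schwarz inequality, $\chi\ge1$. Put $\tau=\|A\|_1/\|H\|_1$. Form $A'$ from $A$ by deleting the entries with $|A_{uv}|>\chi\tau H_{uv}/\epsilon$. Then

$$\|A-A'\|_1\le\frac\epsilon{\chi\tau}\sum\frac{A_{uv}^2}{H_{uv}}=\epsilon\|A\|_1.$$

Let $W_{uv}=|A'_{uv}|+\tau H_{uv}$, so that $\|W\|_1\le2\|A\|_1$. Each transition probability of $W$ is at most $1+\chi/\epsilon$ times that of $H$. The decomposition therefore has width at most $2\chi w/\epsilon$ for $W$. Apply Theorem 3 to $A'$ and $W$. ∎

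For the complete graph $H$, every decomposition has width at most $2$, and $\chi\le n^2\|A\|_F^2/\|A\|_1^2$. The error $\epsilon n\|A\|_F$ of [13] is a relative error when this ratio is bounded. Corollary 1 gives a PTAS when $\chi w=O(\log n)$, for any host.

The next two lemmas bound the width.

**Lemma 5.** *If $W[S,\bar S]$ has real rank at most $r$, then $f(S)\le2r$.*

*Proof.* Among the rows of $P[S,\bar S]$ choose a basis of their span that has maximum volume, as in [3]. By Cramer's rule, every row is a combination of the basis rows with coefficients in $[-1,1]$. So each column maximum is at most the sum of the basis entries in that column. Rows sum to at most $1$, and hence $\sigma(S,\bar S)\le r$. The other direction is symmetric. ∎

Call a side $S$ *$k$-dominated* in $H$ if every nonempty $Q\subseteq S$ has a subset $Q'$ of size at most $k$ with

$$\max_{u\in Q}H_{uv}=\max_{u\in Q'}H_{uv}\quad\text{for all }v\notin S.$$

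**Lemma 6.** *Suppose that all sides of a decomposition are $k$-dominated in $H\neq0$. Form $W$ by adding $\|H\|_1/n^2$ to every off-diagonal entry of $H$. Then $\|W\|_1\le2\|H\|_1$, and the decomposition has width $O(k\log n)$ for $W$.*

*Proof.* The sides remain $k$-dominated in $W$, and the degrees of $W$ differ by a factor of at most $3n$. Split a side $S$ into $O(\log n)$ classes $Q$ within which degrees differ by a factor of at most $2$. For each class,

$$\sigma(Q,\bar S)\le\frac{\sum_{u\in Q'}d_u}{\min_{u\in Q}d_u}\le2k.$$

Summing over the classes proves the lemma. ∎

**Corollary 2.** *Max-Cut has a randomized PTAS on each of the following classes.*

1. *Weighted graphs given with a decomposition whose cut matrices have real rank $O(\log n)$.*
2. *Subgraphs having an $\Omega(1/\log n)$ fraction of the weight of a given host, where the host is given with a decomposition whose cut matrices have bounded real rank.*
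3. *Unweighted graphs given with a decomposition of bounded mim-width, that is, one whose cuts contain no induced matching larger than a constant.*
4. *Graphs with weights $H_{uv}=\varphi(\mathrm{dist}(u,v))$, where $\varphi\ge0$ is nonincreasing and $\mathrm{dist}$ is the metric of a given connected graph of bounded treewidth with nonnegative edge lengths.*

*Proof.* Part 1 follows from Lemma 5 and Theorem 3. In part 2 we may take $|A_{uv}|\le H_{uv}$, so that $\chi\le\|H\|_1/\|A\|_1=O(\log n)$. Then Lemma 5 and Corollary 1 apply. For parts 3 and 4 we verify the hypothesis of Lemma 6.

In part 3, take a minimal $Q'\subseteq Q$ with the same neighborhood in $\bar S$ as $Q$. If this neighborhood is empty, any one vertex of $Q$ will do. Otherwise each member of $Q'$ has a neighbor in $\bar S$ that no other member has. These pairs form an induced matching of the cut, so $|Q'|$ is bounded.

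In part 4, take a tree decomposition of the underlying graph, and hang each vertex on a bag containing it, as in Lemma 2. For each side $S$, some bag $Z$ meets every path from $S$ to $\bar S$. For $z\in Z$ let $u_z$ be a member of $Q$ nearest to $z$. If a shortest path from $u\in Q$ to $v\notin S$ passes through $z$, then $\mathrm{dist}(u_z,v)\le\mathrm{dist}(u,v)$. So $Q'=\{u_z:z\in Z\}$ has the required property. ∎

Part 1 includes arbitrarily weighted graphs of treewidth $O(\log n)$, whose cuts have small vertex covers. It also includes graphs given with a clique-width expression on $O(\log n)$ labels, whose cut matrices have few distinct rows. Part 3 includes interval, permutation, circular-arc, and trapezoid graphs [5]. A cut of rank $r$ over $GF(2)$ has no induced matching larger than $r$, so we also recover the dependence $n^{O_\epsilon(r)}$ of [9]. For mim-width $k$ with no decomposition given, Theorem 3 gives time $n^{O_\epsilon(k\sqrt{\log n})}$.

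These sources of small width can be mixed. On a fixed decomposition the width of $W_1+W_2$ is at most the sum of the two widths, because each transition probability of the sum is at most the sum of the two transition probabilities.

### 4.6. Optimality of the Dependence on the Width

Randomized Gap-ETH [12, 20] concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that, for some $\delta>0$, no randomized algorithm running in time $2^{o(N)}$ distinguishes satisfiable formulas from those in which every assignment violates a $\delta$ fraction of the clauses. The following argument is the familiar blow-up; compare [15].

**Theorem 4.** *Assume randomized Gap-ETH. There is an $\epsilon_0>0$ such that no randomized algorithm finds a $(1-\epsilon_0)$-approximate maximum cut in time $2^{o(w)}n^{O(1)}$ on unweighted graphs given with a decomposition of width $w$. Moreover, let $w(n)$ be computable in polynomial time, with $w(n)/\log n\to\infty$. Then there is no randomized PTAS for graphs given with a decomposition of width at most $w(n)$.*

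*Proof.* By the linear-size reductions of [21], there is an $\epsilon_0>0$ for which Max-Cut on $N$-vertex graphs has no $(1-\epsilon_0)$-approximation in time $2^{o(N)}$. Every decomposition of such a graph has width at most $N$. This proves the first statement.

For the second, replace each vertex by $t$ nonadjacent copies, and each edge by a complete bipartite graph. All transition probabilities are then at most $1/t$, so every decomposition still has width at most $N$. The copies of each vertex can be moved to a common side without decreasing a cut. Hence an approximate maximum cut of the new graph yields one of the original graph with at least the same ratio. Choose the least $t$ with $w(tN)\ge N$. Then $tN=2^{o(N)}$, and a PTAS would run in time $2^{o(N)}$. ∎

## 5. CONCLUSION

The sampling probabilities of Drineas, Kannan, and Mahoney are chosen once for the whole matrix. We have chosen probabilities for every cut of a hierarchy and measured the expected size of the resulting samples. Given the hierarchy, the running time is singly exponential in this one quantity, which is optimal under randomized Gap-ETH. The bound covers subdense graphs, graphs with simple separators, and combinations of the two.

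Several questions remain. The first is whether $c(\epsilon)$ can be made polynomial in $1/\epsilon$; the exponential dependence comes only from the Chebyshev coefficients in Theorem 1. The second is whether the factor $\sqrt{\log n}$ can be avoided when no decomposition is given. The third is whether instances of bounded sampling width can be approximated in a constant number of passes and small space, as in [13]. Finally, we do not know the right notion of sampling width for constraints on more than two variables.
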